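# Every Canonical Aerial Vehicle with Spurious Forces Is Differentially Flat on an Open Dense Set of Motions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In helicopters, thrust-vectored vehicles and tilted multirotors, control moments induce *spurious forces*. Flatness-based designs in three dimensions have so far neglected these forces or required special geometry. We prove that every rigid body with full moment authority and a moment-free thrust direction is differentially flat on an open dense set of motions, whatever its inertia and coupling. An explicit point, moving relative to the body, obeys exactly the equations of an ideal quadrotor. Its position and the heading form a flat output, whose singularities have codimension at least two and include static hovering. With unconstrained inputs, an exactly linearizing dynamic feedback nevertheless gives exponential convergence to hovering, or to any uniformly regular reference. This holds from every state that is not exactly upside down, for almost every initialization of the controller. Finally, for almost all vehicles, no function of the pose alone is a flat output.

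## I. Introduction

Much of the agility of modern Unmanned Aerial Vehicles rests on differential flatness [2]. For an ideal quadrotor, the position and the heading determine all states and inputs through finitely many derivatives [3]. Planning reduces to interpolation, and dynamic feedback makes the dynamics linear.

This construction requires that moments be produced without lateral forces. Helicopters, ducted fans, rockets, and multirotors with tilted or failed propellers violate that requirement. Their center of mass has zero dynamics, which may be unstable. Orelli, Mizzoni and Franchi [1] described these platforms by one canonical model and gave gain conditions for local exponential stability of hovering under geometric control. Their model raises a structural question: do spurious forces destroy flatness, or do they only change the flat output?

Table I summarizes what is known. In the plane, Hauser *et al.* [4] neglected the coupling, and Martin *et al.* [5] then removed it exactly by using the Huygens center of oscillation. In three dimensions, Koo and Sastry [6] obtained a flat helicopter model by neglecting the coupling. The center of oscillation still works for axisymmetric thrust-vectored bodies that do not spin [7], [11]. The method of [8] for tilted multirotors recovers the attitude by integrating a differential equation, so it does not give flatness in the sense of [2]. The constructions of [9], [10] seek flat outputs that depend only on the configuration. In a recent survey, Franchi reports knowing no flat output for the complete three-dimensional model with free heading [11, Sec. 3.3].

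**Table I.** Results on vehicles with force–moment coupling.

| Work | Platform | Treatment of the coupling | Result |
|---|---|---|---|
| Martin *et al.* [5] | Planar VTOL | Fixed center of oscillation | Flatness |
| Koo and Sastry [6] | Helicopter | Neglected in the design | Bounded tracking error |
| Santos *et al.* [7] | Rocket-like, zero spin | Fixed center of oscillation | Decoupled design model |
| Orelli *et al.* [1] | Canonical class | Bounded in a Lyapunov proof | Local stability of hovering |
| **This work** | **Canonical class** | **Moving center of oscillation** | **Flatness and exact linearization off a singular set** |

Our contribution has three parts. Theorem 1 gives an explicit flat output for every vehicle of the class, under a regularity condition that leaves the heading free. Theorem 2 shows that an exactly linearizing controller avoids the singularities for almost every initialization, and converges even to static hovering, which is singular. Theorem 3 shows that almost all vehicles, and all thrust-vectored bodies with diagonal inertia, have no flat output depending only on the pose.

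The method reverses the usual hierarchy. We prescribe the attitude, so that the translation becomes a linear time-varying system driven by the thrust. When the thrust axis moves richly enough, this system passes the Silverman–Meadows controllability test [12], and it can then be solved by differentiation alone. That principle is classical, see Gromov [13, Sec. 2.3.8] and Coron [14]. Martin and Rouchon [15] used a related reduction to prove flatness of driftless systems. The idea of approaching a singular equilibrium under a linearizing feedback comes from unicycle control [16].

Section II presents the model. Section III proves flatness, Section IV treats feedback, and Section V gives the negative results. Section VI concludes, and the Appendix contains a variational computation.

## II. Canonical Model and Flatness

### A. Canonical Model

Let $(p,R)\in\mathbb R^3\times\mathrm{SO}(3)$ be the pose and $\Omega$ the body angular velocity. The model of [1] is

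$$
m\ddot p=-mge_3+R(Au_f+Bu_\tau),\qquad \dot R=R\Omega^\times,\qquad J\dot\Omega=-\Omega\times J\Omega+Cu_\tau. \tag{1}
$$

### B. Actuation Properties

As in [1], we treat the minimally actuated case: $u_f\in\mathbb R$, $u_\tau\in\mathbb R^3$, $A\ne0$, and $C$ invertible. The matrix $B$ and the inertia $J=J^\top\succ0$ are arbitrary. The inputs are unconstrained.

Choose the body frame so that $A=\|A\|e_3$. Set $u=\|A\|u_f/m$, $\tau=Cu_\tau$ and $K=BC^{-1}/m$. With the thrust axis $b=Re_3$, the model becomes

$$
\ddot p+ge_3=ub+RK\tau,\qquad \tau=J\dot\Omega+\Omega\times J\Omega. \tag{2}
$$

The case $K=0$ is the ideal quadrotor. By a choice of inertial frame, any static hovering equilibrium is $p=0$, $R=I$, $u=g$, $\tau=0$, when the thrust is positive.

For $b\ne-e_3$, the *heading* $\psi\in\mathbb S^1$ is defined by

$$
R=R_0(b)\exp(\psi e_3^\times), \tag{3}
$$

where $R_0(b)$ is the rotation of least angle that takes $e_3$ to $b$.

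### C. Differential Flatness

The *jet* of a smooth trajectory at an instant is the list of the state, the inputs, and all input derivatives. Free coordinates for jets are $(p,\dot p)$, $(R,\Omega,\dot\Omega,\dots)$ and $(u,\dot u,\dots)$, with the product topology. We write $D=d/dt$ and $j^ka=(a,\dot a,\dots,a^{(k)})$.

An *attitude function of order $k$* is a smooth function of $(R,\Omega,\dots,\Omega^{(k-1)})$. For example, $\tau$ has order two.

**Definition 1** ([2]). A smooth function $y$ of finitely many jet coordinates is a *flat output* on an open set of jets if $(y,\dot y,\dots)$ maps this set bijectively onto an open set of jets of unconstrained curves, and the state and inputs are smooth functions of finitely many derivatives of $y$. It is a *configuration flat output* if it depends only on $(p,R)$.

## III. Flatness Analysis

**Problem 1.** For arbitrary $K$ and $J$, find a point $c$ such that $(c,\psi)$ is a flat output of (2), and determine where it is valid.

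### A. Motion of the Thrust Axis

For a curve $a$ in $\mathbb R^3$ and $N\ge5$, define the $6\times(N+1)$ matrix

$$
W_N[a]=\begin{bmatrix}a&\dot a&\ddot a&\cdots&a^{(N)}\\ 0&a&2\dot a&\cdots&Na^{(N-1)}\end{bmatrix}. \tag{4}
$$

**Definition 2.** A jet $j^6a\in\mathbb R^{21}$ is *regular* if $\operatorname{rank}W_6[a]=6$ and $a\notin\{-\rho e_3:\rho\ge0\}$. The set of nonregular jets is denoted by $\mathcal S$.

**Lemma III.1.**

(a) $\operatorname{rank}W_N[a]<6$ at $t_0$ if and only if there is a nonzero affine function $\mu:\mathbb R\to\mathbb R^3$ such that the derivatives of $\mu^\top a$ of orders $0,\dots,N$ vanish at $t_0$. In particular, full rank is preserved when $a$ is multiplied by a nonvanishing scalar function.

(b) $\mathcal S$ is closed and semialgebraic, of codimension at least two.

(c) For every unit vector $b$ and every $\dot b\perp b$, some curve $a$ satisfies $a(0)=b$, $\dot a(0)=\dot b$ and $\operatorname{rank}W_5[a]=6$ at $t=0$.

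*Proof.* Write $\mu(t)=\mu_0+(t-t_0)\mu_1$. The $j$-th derivative of $\mu^\top a$ at $t_0$ is $\mu_0^\top a^{(j)}+j\mu_1^\top a^{(j-1)}$. This is entry $j$ of $[\mu_0^\top\ \mu_1^\top]W_N[a]$, which proves (a).

For (b), consider the pairs formed by a jet and a line of left null vectors of $W_6$. The lines with $\mu_0\ne0$ form a five-dimensional family, and each imposes seven independent linear conditions on the jet. The lines with $\mu_0=0$ form a two-dimensional family, and each imposes six. Projection does not increase semialgebraic dimension [17]. The rank-deficient jets therefore have dimension at most $\max\{5+14,\,2+15\}=19$. The excluded half-line also gives a set of dimension $19$. Both sets are closed.

For (c), take an orthonormal basis $(b,f_2,f_3)$ with $\dot b=\rho f_2$, and let $a=b+(\rho t+t^2)f_2+t^4f_3$. Then $\mu\mapsto\mu^\top a$ is an isomorphism onto the polynomials of degree at most five, and (a) applies. ∎

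**Lemma III.2.** Let $a_\xi(t)$ be smooth in $t$ and affine in $\xi\in\mathbb R^d$. Suppose that $\xi\mapsto j^6a_\xi(t)$ is onto for each $t$ in an open interval. Then, for almost every $\xi$, the jet $j^6a_\xi(t)$ is regular on the whole interval.

*Proof.* The map $(t,\xi)\mapsto j^6a_\xi(t)$ is a submersion. By Lemma III.1(b), $\mathcal S$ is a finite union of submanifolds of codimension at least two. Its preimage is thus a finite union of submanifolds of dimension at most $d-1$. Their projections to $\mathbb R^d$ have measure zero. ∎

### B. Moving Center of Oscillation

The next identity converts an arbitrary force into a force along $b$, up to the second derivative of an explicit displacement.

**Lemma III.3.** Let $b$ and $f$ be smooth curves in $\mathbb R^3$, and suppose that $W=W_N[b]$ has rank six. Define

$$
\begin{gathered}
(\alpha_0,\dots,\alpha_N)^\top=W^\top(WW^\top)^{-1}\begin{bmatrix}f\\0\end{bmatrix},\qquad
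w_N[f]=\sum_{j=0}^N(-1)^jD^j\alpha_j,\\
H_N[f]=\sum_{j=2}^N\sum_{i=2}^j(-1)^i\binom ji D^{i-2}\big(\alpha_jb^{(j-i)}\big).
\end{gathered}\tag{5}
$$

Then

$$
f+D^2H_N[f]=w_N[f]\,b. \tag{6}
$$

*Proof.* On products of derivatives of $\alpha_j$ and $b$, write $D=D_\alpha+D_b$, where each summand differentiates one factor. Expanding $(-D_\alpha)^j=(D_b-D)^j$ gives

$$
(-1)^j(D^j\alpha_j)\,b=\sum_{i=0}^j(-1)^i\binom jiD^i\big(\alpha_jb^{(j-i)}\big).
$$

Sum over $j$ and separate the terms $i=0$ and $i=1$:

$$
w_N[f]\,b=\sum_j\alpha_jb^{(j)}-D\sum_jj\alpha_jb^{(j-1)}+D^2H_N[f].
$$

The two sums are the upper and lower blocks of $W\alpha$, namely $f$ and $0$. ∎

We apply the lemma after subtracting the linear part of the spurious force at hovering. This subtraction is needed only in Section IV. With $e_R=\frac12(R-R^\top)^\vee$, let

$$
s=RK\tau-KJ\,\ddot e_R, \tag{7}
$$

and define

$$
h=H_6[s]-KJe_R,\qquad w=w_6[s]. \tag{8}
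$$

These are attitude functions of orders at most $10$ and $12$, defined wherever $\operatorname{rank}W_6[b]=6$. We call $c=p+h$ the *moving center of oscillation* and $T=u+w$ the *virtual thrust*.

**Proposition 1** (Equivalence with the ideal quadrotor). Let $R(t)$ be a smooth attitude curve along which $\operatorname{rank}W_6[b]=6$. Then $(p,R,u)$ satisfies (2) if and only if $(c,R,T)$ satisfies

$$
\ddot c+ge_3=Tb. \tag{9}
$$

*Proof.* By (6)–(8), $\ddot h=wb-s-KJ\ddot e_R=wb-RK\tau$. Adding this identity to (2) gives (9), and subtracting it from (9) gives (2). ∎

Since $h$ and $w$ depend only on the attitude curve, the change of variables is inverted by subtraction.

### C. Flatness of the Canonical Model

**Theorem 1.** Consider (2) with arbitrary $K$ and $J\succ0$.

1. The output $y=(c,\psi)$ is flat on the set of jets where $\operatorname{rank}W_6[b]=6$, $T>0$ and $b\ne-e_3$. Its image consists of all jets of $(c,\psi)$ for which $a=\ddot c+ge_3$ is regular, with no condition on $\psi$. The inverse is
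$$
\begin{gathered}
R=R_0(a/\|a\|)\exp(\psi e_3^\times),\qquad p=c-h,\\
u=\|a\|-w,\qquad \tau=J\dot\Omega+\Omega\times J\Omega.
\end{gathered}\tag{10}
$$
2. The system is flat near every jet at which $\operatorname{rank}W_N[b]=6$ for some $N$. These jets form an open dense set that projects onto the whole state space.

*Proof.* The map $(R,T)\mapsto(Tb,\psi)$ is a diffeomorphism from $\{b\ne-e_3,\ T>0\}$ onto $(\mathbb R^3\setminus\{-\rho e_3:\rho\ge0\})\times\mathbb S^1$. Along a trajectory in the stated set, (9) gives $a=Tb$. Hence $a$ is regular by Lemma III.1(a), and (10) holds.

Conversely, take any smooth $(c,\psi)$ with $a$ regular. The first formula in (10) defines an attitude curve that satisfies the rank condition. This curve determines $\Omega$, $h$ and $w$. By Proposition 1, (10) is a trajectory of (2), and its output is $(c,\psi)$. This proves item 1.

For item 2, construct $h$ and $w$ with $N$ in place of $6$. If $T\ne0$ at the given jet, the same argument applies locally. One uses $b=\operatorname{sign}(T)\,a/\|a\|$ and any local section of $R\mapsto Re_3$ in place of $R_0$.

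Suppose now that $T=0$. Take a trajectory with this jet at $t=0$, and a curve $d(t)$ with $\ddot d=b$. By the rank condition, $b_i^{(k)}(0)\ne0$ for some $i$ and some $k\ge1$. The attitude function $\vartheta=b_i^{(k-1)}$ is then a local time coordinate along the trajectory, so $d(t)=\tilde d(\vartheta(t))$ for a smooth $\tilde d$.

The attitude function $f=D^2\tilde d(\vartheta)-b$ vanishes identically along this trajectory. Hence $w_N[f]=0$ at the given jet. By (6), on a neighborhood of the jet,

$$
D^2\big(\tilde d(\vartheta)+H_N[f]\big)=(1+w_N[f])\,b.
$$

Adding $\tilde d(\vartheta)+H_N[f]$ to $h$ therefore preserves (9) and changes the value of $T$ at the jet to $1$. The previous case applies.

Finally, the rank condition is open. The function $\det W_5[b]$ is analytic on a connected manifold of attitude jets. By Lemma III.1(c), it is nonzero at some jet over every state. This gives density and surjectivity. ∎

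**Corollary 1** (Closed-form steering). Any two states with $b\ne-e_3$ can be joined, in any time $t_f>0$, by a trajectory of the form (10) with polynomial $c$ and $\psi$.

*Proof.* By Lemma III.1(c), both states lie under regular jets of $y$. The state depends on derivatives of $y$ of order at most $13$. Choose a polynomial $(c_0,\psi)$ that matches these derivatives at $0$ and $t_f$, and put

$$
c=c_0+t^{14}(t_f-t)^{14}\pi(t),
$$

where $\pi$ is an $\mathbb R^3$-valued polynomial of degree at most $8$. At each interior time, $\pi\mapsto j^8c$ is onto. By Lemma III.2, almost every $\pi$ gives a curve that is regular on $[0,t_f]$. ∎

**Remark III.1.** Item 1 extends to any number of inputs, provided that $\operatorname{rank}C=3$ and $A\ne0$. Split the inputs linearly into $(u,\tau,\xi)$ and add the acceleration produced by $\xi$ to $s$. Since Lemma III.3 holds for every $f$, the output $(c,\psi,\xi)$ is flat under the same regularity condition.

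**Remark III.2.** Item 2 omits exactly the jets at which $\mu^\top b$ has zero Taylor series for some nonzero affine $\mu$. These include static hovering and all motions whose thrust axis stays in a fixed plane.

## IV. Exact Linearization and Static Hovering

### A. Linearizing Compensator

For $k\ge12$, consider the chains of integrators with state and input

$$
x_c=(\tau,\dots,\tau^{(k-2)},\,T,\dots,T^{(k)}),\qquad u_c=(\tau^{(k-1)},T^{(k+1)}). \tag{11}
$$

They drive the vehicle through $\tau$ and $u=T-w$.

**Proposition 2.** On the set where $\operatorname{rank}W_6[b]=6$, $T>0$ and $b\ne-e_3$, the map

$$
(p,\dot p,R,\Omega,x_c)\mapsto(j^{k+2}c,\ j^k\psi)
$$

is a diffeomorphism onto the set where $j^6a$ is regular. At each point, $u_c\mapsto(c^{(k+3)},\psi^{(k+1)})$ is an affine bijection. The extended system is therefore exactly feedback linearizable on this set.

*Proof.* Euler's equation identifies the extended state with $(p,\dot p)$ and the $k$-jets of $R$ and $T$. Since $\dot h$ has order at most $11$, we may replace $(p,\dot p)$ by $(c,\dot c)$. The diffeomorphism $(R,T)\mapsto(a,\psi)$ identifies the $k$-jets, and it is affine and invertible in the derivatives of order $k+1$. Finally, $\ddot c=a-ge_3$ by Proposition 1. ∎

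### B. Control Law

Take $k=21$, lift $\psi$ continuously to $\mathbb R$, and fix any rate $\sigma>0$. Given a smooth reference $(c_r,\psi_r)$, choose $u_c$ so that

$$
\begin{gathered}
(D+3\sigma)^{23}(D-\Lambda)(c-c_r)=0,\qquad (D+3\sigma)^{22}(\psi-\psi_r)=0,\\
\Lambda=\sigma\begin{bmatrix}-1&-1&0\\1&-1&0\\0&0&-3\end{bmatrix}.
\end{gathered}\tag{12}
$$

The integrators beyond $k=12$ provide enough free initial conditions to avoid $\mathcal S$. The matrix $\Lambda$ makes the slowest mode a horizontal spiral, along which the rank condition holds.

A reference is *uniformly regular* if $a_r=\ddot c_r+ge_3$, $\dot\psi_r$ and each of their derivatives are bounded, and $j^6a_r$ stays in a compact set of regular jets. It defines a trajectory of (2) through (10).

### C. Convergence of the Closed Loop

**Theorem 2.** Consider (2), with arbitrary $K$ and $J\succ0$, under the controller (11)–(12). Suppose that either

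1. the reference is uniformly regular, or
2. $(c_r,\psi_r)=0$, the target being static hovering.

Then, for every initial vehicle state with $b\ne-e_3$ and almost every initial compensator state with $T>0$, the solution exists for all $t\ge0$. The vehicle state and inputs converge to those of the target, with error $O(e^{-\sigma t})$.

*Proof.* **Existence.** Fix the vehicle state. As coordinates for the initial compensator state, use the initial values of

$$
\xi_0=(T,\dot T,\,a^{(2)},\dots,a^{(11)},\,\psi^{(2)},\dots,\psi^{(21)}),\qquad
\xi_1=(a^{(12)},\dots,a^{(21)}).
$$

At $t=0$, the determinant of $W_6[a]W_6[a]^\top$ is a polynomial in $\xi_0$. It is not the zero polynomial, by Lemma III.1(c). The initial jet is thus regular for almost every $\xi_0$.

Fix such a $\xi_0$. Since $\dot h$ has order at most $11$, this fixes $j^{13}c(0)$, while $\xi_1=(c^{(14)},\dots,c^{(23)})(0)$ remains free. The solution of the linear equation (12) is affine in $\xi_1$.

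For every $\mathbb R^3$-valued polynomial $\pi$ of degree at most $8$, the curve $e^{-3\sigma t}t^{14}\pi(t)$ is annihilated by $(D+3\sigma)^{23}$. Adding it to $c$ changes only $\xi_1$ among the initial data. It also changes $j^8c(t)$ arbitrarily at any given $t>0$. Lemma III.2 shows that, for almost every $\xi_1$, the solution is regular for all $t>0$. By Proposition 2, it defines a closed-loop solution for all $t\ge0$.

The exceptional compensator states form a Borel set, because $\mathcal S$ is closed. By Fubini's theorem, this set has measure zero.

**Case 1.** By (10), the quantities $p-c$, $\dot p-\dot c$, $R$, $\Omega$, $u$ and $\tau$ are smooth functions of $(j^{12}a,j^{12}\psi)$, periodic in $\psi$. They are Lipschitz on a compact neighborhood of the reference jets. By (12), every derivative of the output error is $O(e^{-\sigma t})$, and the claim follows.

**Case 2.** Let $\varepsilon=e^{-\sigma t}$. Write $f=\mathcal O(\varepsilon^n)$ when $f$ and each of its derivatives are $O(\varepsilon^n)$. With $\lambda=\sigma(-1+i)$, (12) gives

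$$
c_1+ic_2=\gamma e^{\lambda t}+\mathcal O(\varepsilon^2),\qquad c_3=\mathcal O(\varepsilon^2),\qquad\psi=\mathcal O(\varepsilon^2).
$$

The constant $\gamma$ is a nonzero multiple of $(D+3\sigma)^{23}(c_1+ic_2)$ at $t=0$. Hence $\gamma\ne0$ for almost every $\xi_1$. Setting $\beta=\gamma\lambda^2/g$, we obtain

$$
T=g+\mathcal O(\varepsilon^2),\qquad b=b_\infty+\mathcal O(\varepsilon^2),\qquad
b_\infty=\big(\operatorname{Re}\beta e^{\lambda t},\ \operatorname{Im}\beta e^{\lambda t},\ 1\big).
$$

For large $t$, write $R=\exp(\theta^\times)$ with $\theta=\mathcal O(\varepsilon)$. Both terms in (7) have linear part $KJ\ddot\theta$, so $s=\mathcal O(\varepsilon^2)$.

Let $P=\operatorname{diag}(\varepsilon^{-1},\varepsilon^{-1},1,\varepsilon^{-1},\varepsilon^{-1},1)$. Then

$$
PW_6[b]=PW_6[b_\infty]+\mathcal O(\varepsilon),
$$

and $PW_6[b_\infty]$ is periodic in $t$. It also has rank six at every instant. Indeed, for affine $\mu$, the function $\mu^\top b_\infty$ is annihilated by the sixth-order operator $D^2(D-\lambda)^2(D-\bar\lambda)^2$. If its derivatives of orders $0,\dots,5$ vanish at one instant, it vanishes identically. This forces $\mu=0$, since $\beta\ne0$.

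For large $t$, the pseudoinverse $(PW_6[b])^\dagger$ is therefore bounded together with each of its derivatives. Scaling the rows of a linear system does not change its minimum-norm solution, so

$$
\alpha=(PW_6[b])^\dagger P\begin{bmatrix}s\\0\end{bmatrix}=\mathcal O(\varepsilon).
$$

By (5) and (8), $h$ and $w$ are $\mathcal O(\varepsilon)$. By (10), so are $p$, $R-I$, $u-g$ and $\tau$. ∎

**Remark IV.1.** In Case 2 the controller is time-invariant, but it is undefined at the limit point. The theorem asserts convergence, with a constant that depends on the initial condition. It does not assert Lyapunov stability of hovering, and it does not bound the transient inputs uniformly. The orders in (11) have not been minimized.

## V. Obstructions to Simpler Flat Outputs

### A. Normal Form of the Coupling

Let $\Pi$ extract the first two coordinates, and identify $\mathbb R^2$ with $e_3^\perp$. Put $M=\Pi KJ$, and consider the body point $q=p+Rr$, where

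$$
r=\big(-M_{23},\ M_{13},\ \tfrac12(M_{21}-M_{12})\big).
$$

Use $R^\top\ddot q=R^\top\ddot p+\dot\Omega\times r+\Omega\times(\Omega\times r)$ and eliminate $u$ from (2). A pose curve is then feasible exactly when

$$
\Pi F=S\,\Pi\dot\Omega+Q(\Omega),\qquad F=R^\top(\ddot q+ge_3). \tag{13}
$$

Here $S$ is the symmetric part of the left $2\times2$ block of $M$, and

$$
Q(\Omega)=\Pi\big[K(\Omega\times J\Omega)+\Omega\times(\Omega\times r)\big].
$$

For a unit vector $\nu\in\mathbb R^2$, let $\Delta(\nu)$ be the determinant, in the basis $(\nu,e_3)$, of the quadratic form $\nu^\top Q$ restricted to $\operatorname{span}(\nu,e_3)$.

**Lemma V.1.** If (2) has a configuration flat output on a nonempty open set of jets, then $\Delta(\nu)=0$ for some unit eigenvector $\nu$ of $S$.

The proof is in the Appendix.

### B. Nonexistence of Configuration Flat Outputs

A *thrust-vectored body* applies a steerable force at a point of its thrust axis other than the center of mass, and has an independent yaw moment. For it, $\Pi K\tau=\kappa(\tau_2,-\tau_1)$ with $\kappa\ne0$.

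**Theorem 3.** Suppose that the vehicle is a thrust-vectored body with diagonal $J$, or that $(K,J)$ lies outside a certain closed set of measure zero. Then:

1. there is no configuration flat output on any nonempty open set of jets;
2. no attitude function $\tilde h$, of any order and smooth near the hovering jet, makes $D^2\tilde h+RK\tau$ identically parallel to $b$.

*Proof.* For the thrust-vectored body, let $d=\kappa(J_2-J_1)/2$. Direct substitution gives

$$
S=\begin{bmatrix}0&d\\d&0\end{bmatrix},\qquad
Q=-\Omega_3\begin{bmatrix}(\kappa J_3+d)\,\Omega_1\\(\kappa J_3-d)\,\Omega_2\end{bmatrix}.
$$

Every unit eigenvector of $S$ satisfies $d(\nu_1^2-\nu_2^2)=0$. Hence $\nu^\top Q(x\nu+ze_3)=-\kappa J_3xz$, and $\Delta(\nu)\ne0$.

The parameters for which $S$ has a double eigenvalue form a closed submanifold of codimension two. Its complement is connected. On this complement, the product of $\Delta$ over the two eigenlines is analytic, since $\Delta(-\nu)=\Delta(\nu)$. The example with $J_1\ne J_2$ shows that the product is not identically zero. Its zero set, together with the submanifold, is closed and has measure zero. Lemma V.1 now gives item 1.

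For item 2, apply the supposed identity to the slowed curves $R(\epsilon t)$, divide by $\epsilon^2$, and let $\epsilon\to0$. The identity then holds for $h_0(R)=\tilde h(R,0,0,\dots)$ along every attitude curve near $I$. As in Theorem 1, $(p+h_0(R),\psi)$ is a flat output where its virtual thrust is positive. This contradicts item 1. ∎

Thus, for these vehicles, every offset that depends only on the attitude curve and yields (9) must involve derivatives and must be singular at hovering.

### C. Necessity of the Moment-Free Thrust

**Proposition 3.** Remove the input $u$ from (2), and let $J$ not be a multiple of the identity. For almost every $K$, the resulting system is not flat on any nonempty open set of jets.

*Proof.* Set $v_0=\dot p-RKJ\Omega$. The system has the same jets as

$$
\dot p=v_0+RKJ\Omega,\qquad \dot R=R\Omega^\times,\qquad \dot v_0=-ge_3+R\,\Gamma(\Omega),
$$

with input $\Omega$, where $\Gamma(\Omega)=K(\Omega\times J\Omega)-\Omega\times KJ\Omega$. By the ruled-manifold criterion [18], the admissible velocities of a flat system contain a straight segment at some state. Here this requires $\Gamma(\eta)=0$ for some unit $\eta$.

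If $\eta$ is not an eigenvector of $J$, then $J\eta$ and $\eta\times J\eta$ are independent, so $\Gamma(\eta)=0$ imposes three independent linear conditions on $K$. If $\eta$ is an eigenvector, it imposes two, and the unit eigenvectors form a set of dimension at most one. The exceptional $K$ thus form a semialgebraic set of dimension at most $\max\{2+6,\,1+7\}=8<9$. ∎

## VI. Conclusions

On an open dense set of motions, every vehicle of the canonical class is an ideal quadrotor up to an explicit, invertible change of variables. This provides a flat output with free heading, closed-form steering, and exact linearization with convergence to hovering. For almost all vehicles, the point to be controlled cannot be a function of the pose.

Two questions remain open. The first is whether a different flat output can be regular at static hovering itself, since Theorem 3 excludes only configuration outputs and attitude-dependent offsets. The second is how far the derivative orders can be lowered, which matters for designs that must respect input bounds and tolerate model errors.

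## Appendix

### A. Variational Equation

Write a variation of the pose as $\delta q=R\zeta$, $\delta R=R\eta^\times$, and let $z=(\zeta,\eta)$. Then

$$
\delta\Omega=\dot\eta+\Omega\times\eta,\qquad \delta F=(D+\Omega^\times)^2\zeta-\eta\times F.
$$

Let $Q(\cdot,\cdot)$ be the symmetric bilinear map associated with $Q$. The linearization of (13) is $L_2\ddot z+L_1(\Omega)\dot z+L_0z=0$, where

$$
\begin{aligned}
L_2z&=\Pi\zeta-S\Pi\eta,\\
L_1(\Omega)z&=2\Pi(\Omega\times\zeta)-S\Pi(\Omega\times\eta)-2Q(\Omega,\eta),\\
L_0z&=\Pi(\dot\Omega\times\zeta-\eta\times F)-S\Pi(\dot\Omega\times\eta)+\text{terms quadratic in }\Omega.
\end{aligned}
$$

At a given state, the *accelerations* $(F_3,\dot\Omega)$ are free, and $\Pi F$ is given by (13).

### B. Proof of Lemma V.1

**Step 1.** It suffices to find $z\ne0$ and a unit vector $\nu$ such that

- (a) $L_2z=0$;
- (b) $\nu^\top L_1(\Omega)z=0$ for all $\Omega$;
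- (c) $\nu^\top L_0z$ does not depend on the accelerations.

To see this, rotate the body frame about $e_3$ so that $\nu=e_1$. The coefficient of $F_3$ in (c) is $-\eta_2$, so $\eta_2=0$. Using (a) and (13), the coefficients of $\dot\Omega_1,\dot\Omega_2,\dot\Omega_3$ are

$$
2S_{12}\eta_3,\qquad \zeta_3+(S_{22}-S_{11})\eta_3,\qquad -2S_{12}\eta_1.
$$

All three vanish. If $\eta=0$, this and (a) would give $z=0$. Hence $\eta\ne0$, so $S_{12}=0$ and $\zeta_2=0$. For $\Omega_2=0$, condition (b) now reads $Q_1(\Omega,\eta)=0$. Thus $\nu$ is an eigenvector of $S$ and $\Delta(\nu)=0$.

**Step 2.** Let $y$ be a configuration flat output. It is a submersion with four components. Let the columns of a $6\times2$ matrix $Z(q,R)$ span $\ker dy$. Variations $z=Z\varphi$ satisfy

$$
E\ddot\varphi+G\dot\varphi+V\varphi=0, \tag{14}
$$

where

$$
E=L_2Z,\qquad G=2\dot E+L_1(\Omega)Z,\qquad V=\ddot E+L_1(\Omega)\dot Z+L_0Z.
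$$

Every solution of (14) solves the linearized state equations for some input variation. It is therefore locally the derivative of a family of trajectories, with $\delta y=0$. Differentiating the flat parametrization gives $z=0$. Hence *(14) has no nonzero solution on any time interval*, along any trajectory in the open set of flatness.

Shrink this set so that $E$ has constant rank. Rank two is impossible, because (14) would be an explicit differential equation. The identities obtained below are polynomial in the velocities and accelerations, so they extend to all their values.

**Step 3: $\operatorname{rank}E=1$.** Choose $Z=[z_1\ z_2]$ with $L_2z_1=0$ and with $\nu'=L_2z_2$ of unit length. Let $\nu\perp\nu'$ be a unit vector. In the basis $(\nu,\nu')$, equation (14) reads

$$
\begin{aligned}
G_{11}\dot\varphi_1+G_{12}\dot\varphi_2+V_{11}\varphi_1+V_{12}\varphi_2&=0,\\
\ddot\varphi_2+G_{21}\dot\varphi_1+G_{22}\dot\varphi_2+V_{21}\varphi_1+V_{22}\varphi_2&=0.
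\end{aligned}
$$

If $G_{11}\ne0$ at some jet, this is an explicit system of order three and has nonzero solutions. Thus $G_{11}\equiv0$, which is (b) for $z_1$.

Suppose that $V_{11}-G_{12}G_{21}\ne0$ at some jet. The derivative of the first equation, together with the second, is then an explicit system for $(\varphi_1,\varphi_2,\dot\varphi_2)$. The left side of the first equation is a linear first integral of this system. Its zero level contains nonzero solutions, a contradiction. Hence $V_{11}=G_{12}G_{21}$, which does not depend on the accelerations. This gives (c), and Step 1 applies.

**Step 4: $E=0$ and $G\not\equiv0$.** Now $G=L_1(\Omega)Z$, and necessarily $\det G\equiv0$. Near a jet with $G\ne0$, let the unit vectors $\nu$ and $\varphi_0$ span the left and right kernels of $G$. They depend only on the state. Put $z=Z\varphi_0$, so that (a) holds.

The adjugate of $G$ is a nonzero multiple of $\varphi_0\nu^\top$. Differentiating $\det(L_1(\Omega)Z)\equiv0$ with respect to $\Omega$ therefore gives (b).

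The $\nu$-component of (14) is $\nu^\top V\varphi=0$. If $\nu^\top V\varphi_0\ne0$, its derivative and the other component form an explicit system of order two, with linear first integral $\nu^\top V\varphi$. This again gives a nonzero solution. Thus $\nu^\top V\varphi_0\equiv0$, which gives (c), and Step 1 applies.

**Step 5: $E=0$ and $G\equiv0$.** Then $\ker dy$ lies in the fixed subspace

$$
\mathcal N=\{z\in\mathfrak{se}(3):\ L_2z=0,\ L_1(\Omega)z=0\text{ for all }\Omega\}.
$$

The projection $z\mapsto\eta$ is injective on $\mathcal N$, because $L_1(\Omega)(e_3,0)=2\Pi(\Omega\times e_3)\not\equiv0$. If $\dim\mathcal N=2$, integrability of $\ker dy$ makes $\mathcal N$ a Lie subalgebra. It would project onto a two-dimensional subalgebra of $\mathfrak{so}(3)$, and none exists. Hence $\dim\mathcal N=3$.

Rotate the body frame about $e_3$ so that $S$ is diagonal. Then $\mathcal N$ contains elements

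$$
z_1=\big((S_{11},0,\ell_1),\,e_1\big),\qquad z_2=\big((0,S_{22},\ell_2),\,e_2\big).
$$

By symmetry of $Q$, we have $0=L_1(e_2)z_1-L_1(e_1)z_2=2(\ell_1,\ell_2)$. The first component of $L_1(\Omega)z_1=0$ then becomes $Q_1(\Omega,e_1)=0$ for all $\Omega$. Hence $\Delta(e_1)=0$, and $e_1$ is an eigenvector of $S$. ∎
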